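# Symmetry and Identifiability of the Limit Laws of Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise limit of the isotonic least squares estimator is the slope at zero of the greatest convex minorant of a Brownian motion with convex drift. The drift records the local shape of the regression function. Mallick, Sarkar and Kuchibhotla showed that an even drift gives a symmetric limit, which validates HulC confidence intervals, and asked whether evenness is necessary. We show that it is not. There are twice continuously differentiable, strictly convex, non-even drifts of bounded slope whose limit law is exactly that of an even drift. A limit law therefore does not determine the local shape. The converse does hold once the sample size is varied. For every finite convex drift that grows in both directions, the limit laws of the estimators computed from a fraction $1/B$ of the data, $B=1,2,\ldots$, determine the drift. Hence they are all symmetric if and only if the drift is even. If the difference between the two sides of the drift changes sign only finitely often on bounded intervals, then HulC attains its nominal level for every number of batches if and only if the drift is even.

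## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with a non-decreasing regression function $f_{0,n}$ that may depend on $n$. Let $\widehat f_k$ be the isotonic least squares estimator (LSE) computed from $k$ of the observations. For a fixed regression function with positive derivative at $x_0$, the error at $x_0$ has Chernoff's limit law (Brunk, 1970). Wright (1981) treated local power behavior, and Cator (2011) allowed more general regular behavior.

Mallick, Sarkar and Kuchibhotla (2023), henceforth MSK, showed that triangular arrays produce a much larger family of limits. Suppose that
$$\sqrt{n/s_n}\,\{f_{0,n}(x_0+t/s_n)-f_{0,n}(x_0)\}\to\psi(t),\qquad s_n\to\infty,\quad s_n/n\to0,$$
and put $\Psi(t)=\int_0^t\psi$. With $W$ a two-sided standard Brownian motion and $v>0$, let
$$S(\Psi,v)=\mathbf{slGCM}[\sqrt v\,W+\Psi](0)$$
be the left slope at zero of the greatest convex minorant, and let $F_{\Psi,v}$ be its distribution function. Under regularity conditions and a growth condition on $\psi$, Theorem 2.2 and Corollary 2.6 of MSK give, after Brownian rescaling,
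$$\sqrt{n/s_n}\,\{\widehat f_{\lfloor n/B\rfloor}(x_0)-f_{0,n}(x_0)\}\overset d\to S(\Psi,Bv_0),\qquad B=1,2,\ldots \tag{1}$$
Here $v_0$ is the limiting ratio of the error variance to the design density at $x_0$.

The nuisance parameter in (1) is an entire function. MSK avoid estimating it. They prove that $S(\Psi,v)$ is symmetric when $\Psi$ is even, so that the HulC interval of Kuchibhotla, Balakrishnan and Wasserman (2024) is asymptotically valid. In their Remark 3.2 they ask whether evenness is necessary for symmetry, and they ask for necessary and sufficient conditions for symmetry or for a zero median. In their Remark 2.5 they ask which distributions can occur as limits.

These questions concern the inverse of the map from drifts to laws. For the parabolic drift the law is known in great detail (Groeneboom, 1989; Balabdaoui and Wellner, 2014; Zhang and Zhou, 2026), but we know of no published work on the inverse problem. Two analogies suggest that the map should be injective. For sample quantiles, the local shape can be read directly from the limit law (Knight, 2002). In the inverse first-passage problem, the law of a Brownian hitting time determines the boundary (Ekström and Janson, 2016). Injectivity would make evenness necessary, because reflecting the drift reflects the law.

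**Main contributions.** We consider finite $\psi$ with $\psi(-\infty)<0<\psi(\infty)$ and prove three results.

1. The map is not injective, and evenness is not necessary for symmetry (Theorem 2.2). Infinitely many non-even drifts with bounded, strictly increasing $\psi$ share the law of one explicit even drift. That law can also be perturbed in any polynomial direction that preserves total mass, and it remains a limit law.
2. The laws in (1), taken together over $B$, always determine the drift (Theorem 2.5). Evenness is necessary and sufficient for all of them to be symmetric.
3. Under a mild condition on the sign of $\Psi(t)-\Psi(-t)$, evenness is also necessary and sufficient for all of them to have median zero (Theorem 3.1). This is a converse to the validity result of MSK for HulC.

**Why one law is not enough.** The drift $|t|$ gives the uniform law on $[-1,1]$. To first order, bending its right branch changes $F(a)$ by something close to a Laplace transform in $(1-a)^2$. Bending its left branch gives a Laplace transform in $(1+a)^2$. These functions are holomorphic in two opposite sectors of the complex plane. A function holomorphic in both sectors can be produced from either side, so the two branches can cancel each other.

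The same geometry governs the reachable states of the heat equation controlled from both ends of an interval (Dardé and Ervedoza, 2018; Hartmann, Kellay and Tucsnak, 2020; Hartmann and Orsoni, 2021). We borrow from that literature the idea of splitting a holomorphic function between two sectors. Our task is to do this in spaces that are stable under the nonlinear terms and that control the convexity of the drift.

**Organization.** Section 2 contains the results on limit laws, and Section 3 the result on HulC. Section 4 lists what remains open. The proofs are in the appendices.

## 2 Results for Isotonic Regression

### 2.1 The Class of Limit Laws

Let $\mathcal C$ be the set of drifts $\Psi(t)=\int_0^t\psi$ that satisfy the following assumption.

**(A1)** The function $\psi:\mathbb R\to\mathbb R$ is non-decreasing, $\psi(0)=0$, and $\psi(-\infty)<0<\psi(\infty)$.

Write $I_\Psi=(\psi(-\infty),\psi(\infty))$. We do not impose the growth condition of MSK. Part 1 below shows that every drift in $\mathcal C$ still arises from a regression model.

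**Proposition 2.1.** *Let $\Psi\in\mathcal C$.*

1. *Let the design be uniform on $(-1/2,1/2)$, let the errors be standard normal and independent of the design, and let $f_{0,n}(x)=\sqrt{s_n/n}\,\psi(s_nx)$. Then (1) holds with $x_0=0$ and $v_0=1$.*
2. *For each $v>0$, the function $F_{\Psi,v}$ is continuous and $\{a:0<F_{\Psi,v}(a)<1\}=I_\Psi$. Its restriction to $I_\Psi$ extends holomorphically to $\{a\in\mathbb C:|\operatorname{Im}a|<\operatorname{dist}(\operatorname{Re}a,\mathbb R\setminus I_\Psi)\}$.*

The proof is in Appendix A.

### 2.2 A Single Limit Law Does Not Determine the Drift

Let $\Psi_*$ be the even drift with derivative
$$\psi_*(t)=\operatorname{sgn}(t)\,\{1-(1+|t|)^{-5/4}\}.$$
For $0<\varepsilon<1$, let $\mathcal N_\varepsilon$ be the set of twice continuously differentiable $\Psi\in\mathcal C$ such that
$$I_\Psi=(-1,1),\qquad \sup_{t\in\mathbb R}\,|\Psi''(t)/\Psi_*''(t)-1|\le\varepsilon .$$
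All these drifts are strictly convex. Let $\Omega$ be the closed rhombus in $\mathbb C$ with vertices $\pm1$ and $\pm i\sqrt3$.

**Theorem 2.2.** *There is $v_*<\infty$ such that the following hold for every $v\ge v_*$ and every $\varepsilon\in(0,1)$.*

1. *The set $\mathcal N_\varepsilon$ contains infinitely many drifts $\Psi$ that are not even and satisfy*
$$S(\Psi,v)\overset d=S(\Psi_*,v).$$
*In particular, $S(\Psi,v)$ is symmetric about zero.*
2. *Let $P$ be holomorphic near $\Omega$ and real on $[-1,1]$, for example a real polynomial. For every real $s$ close enough to zero, there is $\Psi\in\mathcal N_\varepsilon$ with*
$$F_{\Psi,v}(a)=F_{\Psi_*,v}(a)+s(1-a^2)P(a),\qquad -1\le a\le1 .$$

Section 2.4 outlines the proof, and Appendix C gives it in full.

**Remark 2.3 (On the noise level).** Brownian scaling gives
$$S(\Psi,v)\overset d=S\big(c^{-1}\Psi(c\,\cdot),\,v/c\big),\qquad c>0. \tag{2}$$
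So for *every* prescribed $v>0$ there are non-even, strictly convex drifts with a symmetric law. They satisfy all hypotheses of the symmetry theorem of MSK (their Theorem 3.1) except evenness. This answers their question on necessity in the negative.

**Remark 2.4 (On the set of limit laws).** Proposition 2.1 shows that every law in our class is analytic on the interior of its support. Part 2 of the theorem is a partial converse near one law, under analyticity in a somewhat larger region. Part 1 also shows that the LSE can converge in distribution when the rescaled regression functions do not converge. To see this, alternate between two drifts with the same law in the model of Proposition 2.1.

### 2.3 The Subsample Laws Determine the Drift

Call a set $\mathcal B$ of positive integers *thick* if $\sum_{B\in\mathcal B}1/B=\infty$.

**Theorem 2.5.** *Let $\Psi,\widetilde\Psi\in\mathcal C$, let $v_0>0$, and let $\mathcal B$ be thick. If $S(\Psi,Bv_0)\overset d=S(\widetilde\Psi,Bv_0)$ for all $B\in\mathcal B$, then $\Psi=\widetilde\Psi$. In particular, $S(\Psi,Bv_0)$ is symmetric about zero for all $B\in\mathcal B$ if and only if $\Psi$ is even.*

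The proof is in Appendix B. Subsampling only increases the noise, whereas the drift is easiest to see when the noise is small. We connect the two regimes by continuing $F_{\Psi,v}(a)$ to complex $v$. Convexity of $\Psi$ keeps the continuation polynomially bounded on a half-plane.

### 2.4 Comments on the Proof of Theorem 2.2

By (2), a large $v$ is the same as unit noise and a drift close to $|t|$. Write $\Psi(\pm t)=t+g_\pm(t)$ for $t\ge0$, and put
$$\Phi(g_+,g_-)(a)=\frac{F_{\Psi,1}(a)-(1+a)/2}{4(1-a^2)} .$$
We take $g_\pm$ holomorphic in a sector around the positive axis. Cauchy's estimates then control $g_\pm''$ on the real axis, so small perturbations of $\Psi_*$ stay convex. The proof has three steps.

1. Sums of Laplace transforms in $(1-a)^2$ and $(1+a)^2$ form a Banach algebra $\mathcal A$ of functions on $\Omega$ (Lemma C.3). Products must be controlled because $F$ is bilinear in the two sides.
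2. An integral equation for first-passage densities shows that $\Phi$ is a holomorphic map into $\mathcal A$ (Lemma C.5).
3. The derivative of $\Phi$ at zero is onto $\mathcal A$. Its kernel contains an infinite-dimensional space of pairs $(g,-g)$ (Lemma C.6).

Lyusternik's theorem then turns solutions of the linearized equation into exact solutions.

## 3 Inference for Isotonic Regression

HulC with $B\ge2$ batches computes the LSE on $B$ disjoint subsamples of size $\lfloor n/B\rfloor$ and reports the range of the estimates. Its nominal miscoverage is $2^{1-B}$. Under (1), its miscoverage converges to
$$q_B^B+(1-q_B)^B,\qquad q_B=F_{\Psi,Bv_0}(0).$$
By strict convexity, this exceeds $2^{1-B}$ unless $q_B=1/2$. Validity therefore depends only on the medians, which carry less information than the laws used in Theorem 2.5. We need one further assumption, on $D(t)=\Psi(t)-\Psi(-t)$.

**(A2)** Either $D\equiv0$, or there is $t_1>0$ such that $D(t_1)\ne0$ and $D$ does not change sign on $[0,t_1]$.

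This holds whenever $D$ has finitely many sign changes on bounded intervals. It places no restriction on $D$ beyond $t_1$.

**Theorem 3.1.** *Suppose that (1) holds with a drift $\Psi$ satisfying (A1) and (A2). The following are equivalent.*

1. *The drift $\Psi$ is even.*
2. *For every $B\ge2$, the limiting miscoverage of HulC is at most $2^{1-B}$.*
3. *The same bound holds for a thick set of values of $B$.*

*In particular, if $\Psi$ is not even, then HulC undercovers asymptotically for all $B$ outside a set of density zero.*

The proof is in Appendix B.

**Example 3.1 (Near flat functions).** In Example 2.4 of MSK the function $\psi$ is a polynomial, so (A2) holds. HulC is then valid for every $B$ exactly when all coefficients of even degree vanish. Asymmetries of opposite signs at different distances from $x_0$ cannot offset each other for a thick set of $B$.

## 4 Discussion

Evenness of the drift is not necessary for one limit law to be symmetric, but it is necessary for the limit laws at all batch sizes to be symmetric. Under (A2) it is also necessary for HulC to be valid for every number of batches.

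Several questions remain. The drifts in Theorem 2.2 come from an implicit function argument, and we have no closed form for them. Their slopes are bounded and converge too quickly to satisfy the growth condition of MSK. We do not know whether similar examples exist with unbounded $\psi$, and in particular whether Chernoff's law characterizes the parabola. We also do not know whether two noise levels already determine the drift, or whether (A2) can be removed from Theorem 3.1. A global description of the set of limit laws is still missing.

# Appendices

In Stieltjes integrals, monotone functions are taken right-continuous.

## Appendix A. Proof of Proposition 2.1

Fix $\Psi\in\mathcal C$, $v>0$ and $a\in I_\Psi$. Put
$$M_\pm(a)=\sup_{\pm t\ge0}\{at-\Psi(t)-\sqrt v\,W(t)\}.$$
Since $\Psi(t)-at$ grows at least linearly, these variables are finite and have exponential tails. They are independent and have unbounded support. They are almost surely positive, because $\psi$ is bounded near zero. They have no atoms: the supremum over $\pm t\ge\delta$ is $-\sqrt v\,W(\pm\delta)$ plus an independent variable, and it equals $M_\pm(a)$ for all small $\delta$.

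The minimizer $\tau_a$ of $\sqrt v\,W(t)+\Psi(t)-at$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6) and nonzero. The switch relation (Groeneboom and Jongbloed, 2014, Lemma 3.2) shows that $S(\Psi,v)$ has no atom at $a$ and that
$$F_{\Psi,v}(a)=\mathbb P(\tau_a>0)=\mathbb P\{M_+(a)>M_-(a)\}\in(0,1). \tag{A.1}$$
As $a\uparrow\psi(\infty)$, we have $M_+(a)\uparrow\infty$ while $M_-(a)$ decreases, so $F_{\Psi,v}(a)\to1$. The other endpoint is similar. This proves part 2 apart from the holomorphic extension. It also shows that replacing $\Psi(t)$ by $\Psi(-t)$ reflects the law.

**Lemma A.1.** *The extension in Proposition 2.1(2) exists. For fixed $a\in I_\Psi$, the function $v\mapsto F_{\Psi,v}(a)$ extends holomorphically to $\operatorname{Re}v>0$, and the extension is $O(|v|^{1/2})$ on $\operatorname{Re}v\ge1$.*

*Proof.* Put $\theta=v^{-1/2}$, $\varphi=\theta(\psi-a)$ and $Z(t)=W(t)+\int_0^t\varphi$, so that $\tau_a$ minimizes $Z$. Choose $R>0$ with $\psi(-R)<a<\psi(R)$. Let $p_+(m)$ be the probability that $Z$ reaches $Z(R)-m$ after time $R$. Define $p_-(m)$ in the same way to the left of $-R$.

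Let $Y$ be a driftless Brownian motion started from $m$ at time $R$, and let $T$ be its hitting time of zero. Girsanov's theorem and an integration by parts, as in Groeneboom (1989), give
$$p_+(m)=\mathbb E\exp\Big\{-\varphi(R)m-\theta\int_{(R,T]}Y\,d\psi-\frac12\int_R^T\varphi^2\Big\}. \tag{A.2}$$
Here $\int Y\,d\psi\ge0$. For real $a$, the right side is therefore holomorphic in $|\arg\theta|<\pi/4$, with modulus at most $e^{-cm\operatorname{Re}\theta}$ for some $c>0$. For real $\theta$, it is holomorphic in $a$ on $|\operatorname{Im}a|<\psi(R)-\operatorname{Re}a$, with a locally uniform bound of the same form. The corresponding statements hold for $p_-$.

Let $\chi(t)=\max\{-1/2,\min\{t/(2R),1/2\}\}$ and $N=\{W(R)-W(-R)\}/(2R)$. Differentiate $\mathbb E\min(Z+s\chi)$ at $s=0$, once pathwise and once by the Cameron–Martin formula. This gives the identity of Pimentel (2014),
$$\mathbb E\chi(\tau_a)=\mathbb E[N\min Z].$$
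Let $z$ and $\widehat\tau$ be the minimum and the minimizer of $Z$ on $[-R,R]$. Given the path on this interval, the probability that $\min Z\ge z-m$ is
$$q(m)=\prod_\pm\{1-p_\pm(Z(\pm R)-z+m)\}.$$
Since $\frac12\operatorname{sgn}-\chi$ vanishes outside $[-R,R]$, we obtain
$$F_{\Psi,v}(a)=\frac12+\mathbb E\Big[\big\{\tfrac12\operatorname{sgn}\widehat\tau-\chi(\widehat\tau)\big\}q(0)+N\Big\{z-\int_0^\infty(1-q(m))\,dm\Big\}\Big].$$

Write $N=\{Z(R)-Z(-R)-\int_{-R}^R\varphi\}/(2R)$, and change measure so that $Z$ is a Brownian motion on $[-R,R]$. The density $\exp\{\int_{-R}^R\varphi\,dZ-\frac12\int_{-R}^R\varphi^2\}$ is entire in $(\theta,a)$, with locally bounded $L^2$ norm. So the expectation is holomorphic in both regions found above. For fixed $a$, it is $O(1/|\theta|)$ when $|\theta|\le1$ and $|\arg\theta|<\pi/4$. This proves the assertion about $v$. Letting $R\to\infty$ gives the extension in $a$. ∎

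*Proof of part 1.* Let $k=\lfloor n/B\rfloor$ and $\delta=s_n/k$. Index the ordered design points so that $X_{(0)}\le0<X_{(1)}$. Center the cumulative sum diagram at index zero, multiply indices by $\delta$, and multiply sums by $\delta\sqrt{n/s_n}$.

Given the design, the result has the law of $\sqrt{n/k}\,W+\Psi_n$ on a grid of mesh $\delta$. Here $\Psi_n$ is convex, with slope $\psi(s_nX_{(j)})$ on $((j-1)\delta,j\delta)$. By the law of large numbers, $s_nX_{(\lfloor t/\delta\rfloor)}\to t$ in probability. Hence $\Psi_n\to\Psi$ locally uniformly in probability.

Fix $a\in I_\Psi$. By convexity, there are constants $c,C>0$ such that, with probability tending to one, $\Psi_n(t)-at\ge c|t|-C$ on the whole grid. So the two one-sided maxima over the grid converge in probability to $M_\pm(a)$. By the max-min formula, the rescaled LSE is at most $a$ exactly when the left maximum is at most the right one. Part 1 now follows from (A.1). ∎

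## Appendix B. Proofs of Theorems 2.5 and 3.1

Suppose that a bounded holomorphic function on $\operatorname{Re}v>1$ has real zeros $v_j\to\infty$ with $\sum1/v_j=\infty$. By Blaschke's theorem it vanishes identically. Dividing by $\sqrt v$ and using Lemma A.1, we get the following principle.

**(U)** Fix $a\in I_\Psi\cap I_{\widetilde\Psi}$. If $F_{\Psi,v}(a)=F_{\widetilde\Psi,v}(a)$ for $v=Bv_0$ and all $B$ in a thick set, then the equality holds for all $v>0$.

We also use the lower bound in Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3). If an open set $G$ of paths on a compact interval contains $x$, then
$$\liminf_{v\to0}v\log\mathbb P\big(\sqrt v\,W+\textstyle\int\varphi\in G\big)\ge-\frac12\int(x'-\varphi)^2 .$$
We call $\frac12\int(x'-\varphi)^2$ the cost of $x$.

**Lemma B.1.** *Let $\varphi$ be finite and non-decreasing, with $\varphi(-\infty)<0<\varphi(\infty)$. Let $\tau$ minimize $Z(t)=\sqrt v\,W(t)+\int_0^t\varphi$. For $s\in\mathbb R$ put $J=\frac12\int_{-\infty}^s(\varphi^+)^2$, where $\varphi^+=\max(\varphi,0)$. Then*
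$$\mathbb P(\tau>s)\le2e^{-J/v},\qquad \lim_{v\to0}v\log\mathbb P(\tau>s)=-J .$$

Integrals of this form also define the local modulus of continuity in Cai, Low and Xia (2013).

*Proof.* For the upper bound we may assume $\varphi(s)>0$. The variable $N=Z(s)-\min_{t\ge s}Z(t)$ is independent of the increments before $s$. It is stochastically smaller than an exponential variable of rate $2\varphi(s)/v$, so $\mathbb Ee^{\varphi(s)N/v}\le2$. On $\{\tau>s\}$,
$$2J+\sqrt v\int_{-\infty}^s\varphi^+dW=\int_{(-\infty,s]}\{Z(s)-Z(t)\}\,d\varphi^+(t)\le\varphi(s)N .$$
Markov's inequality bounds the probability of this event by $2e^{-2J/v}e^{J/v}$.

For the lower bound, choose $r<s$ with $\varphi(r)<0$. Let $x'=\min(\varphi,0)$ on $[r,s]$ and $x'=-1$ on $[s,s+\delta]$. The cost of $x$ is $J+O(\delta)$. We have $\tau>s$ whenever $Z-Z(r)$ stays within $\delta/4$ of $x-x(r)$ on $[r,s+\delta]$ and $Z>Z(r)-\delta/4$ on $(-\infty,r]$. The second event is independent of the first, and its probability tends to one. Let $v\to0$ and then $\delta\to0$. ∎

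*Proof of Theorem 2.5.* By Proposition 2.1, $I_\Psi=I_{\widetilde\Psi}$. By (U), the two laws agree for all $v>0$. For $a\in I_\Psi$, Lemma B.1 with $\varphi=\psi-a$ gives
$$-\lim_{v\to0}v\log F_{\Psi,v}(a)=\frac12\int_{-\infty}^0\{(\psi(t)-a)^+\}^2dt .$$
The second derivative of the right side in $a$ is, almost everywhere, the length of $\{t<0:\psi(t)>a\}$. Together with $I_\Psi$, these lengths determine $\psi$ almost everywhere on $(-\infty,0)$. By reflection, $1-F_{\Psi,v}$ determines $\psi$ on $(0,\infty)$. So $\Psi=\widetilde\Psi$. For the last assertion, take $\widetilde\Psi(t)=\Psi(-t)$. ∎

*Proof of Theorem 3.1.* Statement 1 implies statement 2 by symmetry, and statement 2 implies statement 3. Assume statement 3. Applying (U) to $\Psi$ and its reflection gives $F_{\Psi,v}(0)=1/2$ for every $v>0$.

Suppose that $\Psi$ is not even. After a reflection, (A2) gives $D\ge0$ on $[0,t_1]$ and $D(t_1)>0$. For $t\ge0$ put
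$$\Psi_\pm(t)=\Psi(\pm t),\qquad E_\pm(t)=\frac12\int_0^t(\Psi_\pm')^2,$$
and let $t_0=\inf\{t>0:D(t)>0\}$. The functions $\Psi_\pm$ agree on $[0,t_0]$, and $\Psi_+(t_1)>\Psi_-(t_1)\ge\Psi_+(t_0)$. Hence $E_+(t_1)>E_-(t_0)$. We can therefore choose an interval $[s,s']\subset(t_0,t_1)$ on which $D>0$ and such that $E_-(s')<E_+(t_1)$.

With $W_\pm(t)=W(\pm t)$, and minima taken over $[0,t_1]$, define
$$m_\pm=\min(\sqrt v\,W_\pm+\Psi_\pm),\qquad m_0=\min(\sqrt v\,W_++\Psi_-).$$
Then $m_0\le m_+$ and $\mathbb P(m_0<m_-)=1/2$. By (A.1) and Lemma B.1,
$$F_{\Psi,v}(0)\le\frac12-\mathbb P(m_0<m_-<m_+)+2e^{-E_+(t_1)/v}. \tag{B.1}$$

The event in (B.1) is open, and we exhibit a pair of paths in it. Let $\eta>0$ be small.

- For $\sqrt v\,W_-+\Psi_-$, take the path with slope $-1$ on $[0,\eta]$ and slope $\Psi_-'$ afterwards.
- For $\sqrt v\,W_++\Psi_-$, take the path that is zero on $[0,s]$, makes a triangular dip of depth $2\eta$ on $[s,s']$, and has slope $\Psi_-'$ afterwards.

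If $2\eta<\min_{[s,s']}D$, these paths give $(m_0,m_-,m_+)=(-2\eta,-\eta,0)$. Their total cost tends to $E_-(s')<E_+(t_1)$ as $\eta\to0$. By Schilder's theorem, the right side of (B.1) is below $1/2$ for small $v$. This is a contradiction. ∎

## Appendix C. Proof of Theorem 2.2

Throughout, $\mu=1-a$, $\nu=1+a$ and $c_0=(2\pi)^{-1/2}$. Let $\Sigma=\{t\ne0:|\arg t|\le\pi/6\}$. A *function on $\Sigma$* is always continuous on $\Sigma$ and holomorphic in its interior. Time integrals are taken along rays. By Cauchy's theorem, the integrals from $0$ to $\infty$ below do not depend on the admissible ray.

We use three standard facts about Banach spaces.

- **(F1)** A locally bounded map on an open set is holomorphic if its compositions with a separating family of continuous linear functionals are holomorphic along complex lines (Arendt and Nikolski, 2000, Theorem 3.1).
- **(F2)** A bounded operator whose range has finite codimension has closed range. Finite codimension and the index, which may be $+\infty$, are preserved by compact perturbations and by small perturbations. Surjectivity is preserved by small perturbations (Kato, 1976, §IV.5).
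- **(F3)** Lyusternik's theorem: let a $C^1$ map $\Phi$ between real Banach spaces have a surjective derivative at $x$. Then the image of each neighborhood of $x$ is a neighborhood of $\Phi(x)$. For each $k\in\ker D\Phi(x)$ there are points $x_s=x+sk+o(s)$ with $\Phi(x_s)=\Phi(x)$ (Ioffe and Tihomirov, 1979, §0.2).

### C.1 An Algebra of Laplace Transforms

Let $\mathcal V$ be the Banach space of functions $\phi$ on $\Sigma$ for which there is a constant $c(\phi)$ such that
$$\|\phi\|=|c(\phi)|+\sup_{|t|\le1}|t|^{7/8}|\phi(t)|+\sup_{|t|\ge1}|t|^{7/4}\,|\phi(t)-c(\phi)t^{-3/2}|<\infty .$$
Rotating the ray of integration extends $\mathcal L\phi(\lambda)=\int_0^\infty e^{-\lambda t}\phi(t)\,dt$ to $|\arg\lambda|\le2\pi/3$. The extension is continuous there, holomorphic inside, and bounded by $C\|\phi\|$.

Let $\mathcal A_+$ and $\mathcal A_-$ consist of the functions $a\mapsto\mathcal L\phi(\mu^2/2)$ and $a\mapsto\mathcal L\phi(\nu^2/2)$, respectively, with norm $\|\phi\|$. They are defined on the sectors $|\arg\mu|\le\pi/3$ and $|\arg\nu|\le\pi/3$, whose intersection is $\Omega$. Let $\mathcal A=\mathcal A_++\mathcal A_-$, regarded as a space of functions on $\Omega$, with the quotient norm. It is a Banach space on which point evaluations are continuous.

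Define
$$H(t,x)=c_0\,x\,t^{-3/2}e^{-x^2/(2t)},\qquad Q(z)=c_0\int_0^\infty xe^{-x^2/2-zx}dx .$$
The function $Q$ is entire. Rotating the contour and using Watson's lemma gives
$$Q(z)=c_0z^{-2}+O(|z|^{-4})\quad\text{in closed subsectors of }|\arg z|<3\pi/4. \tag{C.1}$$

**Lemma C.1.** *Convolution is a bounded bilinear map on $\mathcal V$, with $c(\phi*\chi)=c(\phi)\int_0^\infty\chi+c(\chi)\int_0^\infty\phi$. Hence $\mathcal A_\pm$ are algebras. Every rational function of $\mu$ that vanishes at infinity and has no pole in the closed sector $|\arg\mu|\le\pi/3$ belongs to $\mathcal A_+$.*

*Proof.* Let $\|\phi\|,\|\chi\|\le1$. For $|t|\le2$ the convolution is $O(|t|^{-3/4})$. For $|t|\ge2$, split the integral at $t/2$. On the first half,
$$\chi(t-r)=c(\chi)t^{-3/2}+O(|t|^{-7/4}+|r||t|^{-5/2}).$$
This half therefore equals $c(\chi)t^{-3/2}\int_0^\infty\phi+O(|t|^{-7/4})$. The second half is symmetric.

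For $m>0$ we have $\mathcal L[H(\cdot,m)](\mu^2/2)=e^{-\mu m}$. Integrating against $e^{-bm}$ gives, for $b>0$,
$$(\mu+b)^{-1}=\mathcal L\big[t^{-1/2}Q(b\sqrt t)\big](\mu^2/2).$$
By (C.1), the function in brackets lies in $\mathcal V$ whenever $|\arg b|<2\pi/3$, and the identity extends analytically to these $b$. Partial fractions finish the proof. ∎

In particular, every $P\in\mathcal A_+$ can be written, with bounded components, as
$$P=\frac{c}{1+\mu}+\mathcal L\phi(\mu^2/2),\qquad c(\phi)=0. \tag{C.2}$$

Parametrize a right edge $E$ of $\Omega$ by $w=1-z=xe^{\pm i\pi/3}$, $0<x<2$. A *symbol of size $N$* on $E$ is a $C^2$ function $b$ of $x$ with
$$|b^{(j)}(x)|\le Nx^{3-j}(2-x)^{3/4-j},\qquad j=0,1,2 .$$
Symbols on the left edges are defined by reflection. Multiplication by a function holomorphic near $\Omega$ preserves symbols. Let $\mathcal R$ be the span of the functions $(2\pm a)^{-j}$, $1\le j\le4$.

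**Lemma C.2.** *Let $b$ be a symbol of size $N$ on a right edge $E$. Let $P=1$, or let $P\in\mathcal A_+$ have norm at most one. Then*
$$G(a)=\int_E\frac{P(z)b(z)}{z-a}\,dz,\qquad -1<a<1,$$
*belongs to $\mathcal A_+$ and has norm at most $CN$. Moreover, $G\in\mathcal R+(1+\mu)^{-4}\mathcal A_+$. The reflected statements hold for left edges.*

*Proof.* Take $w=xe^{i\pi/3}$; the other edge is its conjugate. Put $\zeta=w^2/2=\xi e^{2\pi i/3}$, where $0<\xi<2$. We have $z-a=\mu-w$ and
$$\frac1{\mu-w}=\frac1{1+\mu}+\frac{1+w}2\Big(1+\frac{w-1}{1+\mu}\Big)\int_0^\infty e^{\zeta t}e^{-\mu^2t/2}dt .$$
By Lemma C.1, it suffices to show that, for each fixed polynomial $q$,
$$\alpha(t)=\int_EP\,b\,q(w)\,e^{\zeta t}\,dw=O\big(N(1+|t|)^{-7/4}\big),\qquad t\in\Sigma .$$

Write $b\,q\,dw=\beta(\xi)\,d\xi$. Then $|\beta^{(j)}|\le CNd^{3/4-j}$ for $j\le2$, where $d=\min(\xi,2-\xi)$. Put $\check\beta(u)=\int_0^2\beta(\xi)e^{\zeta u}d\xi$. We claim that
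$$|\check\beta(u)|\le CN(1+|u|)^{-7/4}\quad\text{whenever }\operatorname{Re}(e^{2\pi i/3}u)\le0 .$$
For $|u|\ge2$, the part $d<1/|u|$ contributes $O(N|u|^{-7/4})$. On the remaining part, integrate by parts twice. The boundary terms and the final integral are each $O(N|u|^{-7/4})$. This proves the claim.

If $P=1$, then $\alpha=\check\beta$. The rational term in (C.2) can be absorbed into $b$. For the other term in (C.2), compute $\mathcal L\phi(\zeta)$ along the ray $\arg r=-\pi/6$, on which $\zeta r$ is purely imaginary. Then $\alpha(t)=\int\phi(r)\check\beta(t-r)\,dr$, and so
$$|\alpha(t)|\le CN\int_0^\infty y^{-7/8}(1+y)^{-7/8}\big(1+\big||t|-y\big|\big)^{-7/4}dy\le CN(1+|t|)^{-7/4}.$$

The last membership follows by applying what we have proved to the final term of
$$\frac1{\mu-w}=\sum_{j=1}^4\frac{(1+w)^{j-1}}{(1+\mu)^j}+\frac{(1+w)^4}{(1+\mu)^4}\,\frac1{\mu-w}.\qquad∎$$

**Lemma C.3.**

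1. *If $U$ is an open neighborhood of $\Omega$ and $G$ is bounded and holomorphic on $U$, then $G\in\mathcal A$ and $\|G\|_{\mathcal A}\le C_U\sup_U|G|$.*
2. *Multiplication is a bounded bilinear map on $\mathcal A$.*
3. *$\mathcal A=(1+\mu)^{-4}\mathcal A_++(1+\nu)^{-4}\mathcal A_-+\mathcal R$.*

*Proof.* Finitely many values and derivatives at the vertices of $\Omega$ can be interpolated by a polynomial in $(1+\mu)^{-1}$ that is divisible by $(1+\mu)^{-4}$. Call such a polynomial a right interpolant. It lies in $\mathcal A_+$, and its norm is bounded by a constant times the size of the interpolated data. Left interpolants are defined with $\nu$ in place of $\mu$.

*Part 1.* Subtract from $G$ a right interpolant that matches its values at $\pm i\sqrt3$ and its second-order Taylor polynomials at $\pm1$. The difference is a symbol on all four edges. Apply Cauchy's formula and Lemma C.2.

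*Part 2.* By Lemma C.1, it suffices to multiply $P\in\mathcal A_+$ by $R\in\mathcal A_-$, both of norm at most one.

We first estimate $R$ on the upper right edge. Let $d=|z-i\sqrt3|$. The two upper edges meet transversally, so $\operatorname{Re}\{(1+z)^2e^{-i\pi/6}\}\ge cd$ on this edge. Use the reflection of (C.2) and differentiate under the Laplace integral along $\arg t=-\pi/6$. This gives
$$|R^{(j)}(z)|\le Cd^{3/4-j}\quad(j=1,2),\qquad |R(z)-R(i\sqrt3)|\le Cd^{3/4}. \tag{C.3}$$
The lower right edge is similar, and $R$ is bounded and holomorphic near $z=1$.

Let $r_+$ be a right interpolant of the values of $R$ at $\pm i\sqrt3$ and of its second-order Taylor polynomial at $1$. By (C.3), $R-r_+$ is a symbol of bounded size on the right edges. In the same way, there is a left interpolant $r_-$ such that $P-r_-$ is a symbol of bounded size on the left edges. Now
$$PR=(P-r_-)(R-r_+)+Pr_++r_-R-r_-r_+ .$$
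The first term is continuous on $\Omega$ and holomorphic inside. On a right edge it equals $P$ times a symbol, minus a symbol. On a left edge it equals $R$ times a symbol, minus a symbol. Cauchy's formula and Lemma C.2 therefore bound its norm. The next two terms are bounded by Lemma C.1, and the last by part 1.

*Part 3.* Choose a right interpolant $r$ such that $1-r$ vanishes at $\pm i\sqrt3$ and vanishes to third order at $\pm1$. Let $P\in\mathcal A_+$. Then $Pr\in(1+\mu)^{-4}\mathcal A_+$. The function $P(1-r)$ is $P$ times a symbol on the right edges. By the reflection of (C.3), it is a symbol on the left edges. Apply Cauchy's formula and the last membership in Lemma C.2. The case $P\in\mathcal A_-$ is symmetric. ∎

### C.2 The Law as a Holomorphic Function of the Drift

Let $\mathcal H$ be the Banach space of functions $g$ on $\Sigma$ with $g(0)=0$ and a limit $g(\infty)$ at infinity. Its norm $[g]$ is the least constant such that
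$$|g(t)-g(r)|\le[g]\,(1+|r|)^{-1/4}\min(|t-r|^{3/4},1)$$
for all $t\in\Sigma$ and all $r$ on the segment $[0,t]$. In particular,
$$|g(t)|\le[g]\min(|t|^{3/4},1),\qquad |g(t)-g(\infty)|\le[g](1+|t|)^{-1/4}.$$
So multiplication by $g$ has norm at most $C[g]$ on $\mathcal V$.

Let $g$ be real and $C^1$ on $[0,\infty)$, and let $m>0$. The first time at which a Brownian motion reaches $m+g$ has a continuous density $h_m$, and
$$h_m(t)=H(t,m+g(t))-\int_0^tK(t,r)h_m(r)\,dr,\qquad K(t,r)=H(t-r,g(t)-g(r)) \tag{C.4}$$
(Ferebee, 1982; Peskir, 2002). This weakly singular Volterra equation has only one locally integrable solution. We now solve it for complex $g$ and $m$.

**Lemma C.4.** *There is $\epsilon_0>0$ with the following property. If $[g]<\epsilon_0$ and $|\arg m|<\pi/12$, then (C.4) has a solution $h_m=H(\cdot,m)+k_m$ on $\Sigma$. The function $k_m\in\mathcal V$ depends holomorphically on $(g,m)$, and*
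$$\|k_m\|+\|gH(\cdot,m)\|\le C[g]\,(|m|^{1/4}+|m|^3).$$

*Proof.* Write $\epsilon=[g]\le1$. Since $|g(t)-g(r)|^2\le|t-r|$, we have
$$|K(t,r)|\le C\epsilon(1+|r|)^{-1/4}\min(|t-r|^{-3/4},|t-r|^{-3/2}). \tag{C.5}$$
For $r\in[0,t/2]$ we also have
$$K(t,r)-K(t,0)=-c_0t^{-3/2}g(r)+O\big(\epsilon|r|^{3/4}|t|^{-3/2}(1+|t|)^{-3/4}\big). \tag{C.6}$$
To see this, integrate the gradient of $(u,x)\mapsto H(u,x)-c_0xt^{-3/2}$ from $(t,g(t))$ to $(t-r,g(t)-g(r))$. The two partial derivatives are $O(|x||t|^{-5/2})$ and $O((|r|+|x|^2)|t|^{-5/2})$, and $|x|\le2\epsilon\min(|t|^{3/4},1)$ on this segment.

*The integral operator $K$ has norm at most $C\epsilon$ on $\mathcal V$.* Let $\|\phi\|\le1$. For $|t|\le1$, (C.5) gives $K\phi(t)=O(\epsilon|t|^{-5/8})$. For $|t|\ge1$, the integral over $[t/2,t]$ is $O(\epsilon|t|^{-7/4})$, again by (C.5). Moreover, $K(t,0)=c_0g(\infty)t^{-3/2}+O(\epsilon|t|^{-7/4})$. So by (C.6), the integral over $[0,t/2]$ is
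$$c_0t^{-3/2}\int_0^\infty\{g(\infty)-g(r)\}\phi(r)\,dr+O(\epsilon|t|^{-7/4}).$$

*The forcing term.* Because $\int_0^\infty H(r,m)\,dr=1$, the equation for $k_m$ is $(1+K)k_m=f_1-f_2+f_3-f_4$, where
$$\begin{aligned}
f_1&=H(t,m+g(t))-H(t,m)-H(t,g(t)),& f_2&=\int_0^{t/2}\{K(t,r)-K(t,0)\}H(r,m)\,dr,\\
f_3&=K(t,0)\int_{t/2}^\infty H(r,m)\,dr,& f_4&=\int_{t/2}^tK(t,r)H(r,m)\,dr .
\end{aligned}$$
With $\omega(y)=c_0ye^{-y^2/2}$,
$$f_1=t^{-1}\int_0^{g(t)/\sqrt t}\{\omega'(y+m/\sqrt t)-\omega'(y)\}\,dy .$$
Both $\omega'$ and $\omega''$ are bounded within distance one of the sector $|\arg y|\le\pi/6$. Hence
$$|f_1|\le C|g(t)||t|^{-3/2}\min(1,|m||t|^{-1/2}).$$
Next, $\operatorname{Re}(m^2/r)\ge|m|^2/(2|r|)$, so that
$$|H(r,m)|\le C\min\big(|m|^{1/4}|r|^{-9/8},\ |m||r|^{-3/2}\big).$$

For $|t|\le1$, use the first of these two bounds together with (C.5) and (C.6). Each $f_j$ is then $O(\epsilon|m|^{1/4}|t|^{-7/8})$. For $|t|\ge1$, use the second bound. Then $f_1$, $f_3$ and $f_4$ are $O(\epsilon|m||t|^{-7/4})$, and
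$$f_2=-c_0t^{-3/2}\int_0^\infty g(r)H(r,m)\,dr+O(\epsilon|m||t|^{-2}),$$
where the integral is $O(\epsilon|m|)$.

So the forcing term has norm at most $C\epsilon(|m|^{1/4}+|m|)$. For small $\epsilon_0$, a Neumann series gives $k_m$, and (F1) gives holomorphy. Finally, $gH(\cdot,m)$ is $O(\epsilon|m||t|^{-3/4})$ for $|t|\le1$, while $H(t,m)=c_0mt^{-3/2}+O(|m|^3|t|^{-5/2})$. This gives the remaining bound. ∎

Define
$$Lg(a)=\int_0^\infty g(t)\,w(t,a)\,dt,\qquad w(t,a)=t^{-1/2}Q\big((3+a)\sqrt t\big)\,e^{-\mu^2t/2},$$
and
$$\Lambda(g_+,g_-)(a)=Lg_-(-a)-Lg_+(a).$$

**Lemma C.5.** *There is a holomorphic map $\Phi$ from a ball around zero in $\mathcal H^2$ to $\mathcal A$ with the following properties. It commutes with complex conjugation, $D\Phi(0)=\Lambda$, and*
$$\Phi(g_-,g_+)(a)=-\Phi(g_+,g_-)(-a). \tag{C.7}$$
*If $g_\pm$ are real and $C^1$ on $[0,\infty)$, and $\Psi(\pm t)=t+g_\pm(t)$ defines a drift in $\mathcal C$, then*
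$$F_{\Psi,1}(a)=\frac{1+a}2+4(1-a^2)\,\Phi(g_+,g_-)(a),\qquad -1<a<1. \tag{C.8}$$

*Proof.* First let $g_\pm$ be as in the last assertion. Let $T$ be the first time at which $-W$ reaches $m+g_+$. Apply Girsanov's theorem with drifts $\mu$ and $-\mu$. Since $g_+$ is bounded, passage is certain under the second drift. Thus
$$\mathbb P\{M_+(a)\ge m\}=\mathbb Ee^{-\mu(m+g_+(T))-\mu^2T/2},\qquad 1=\mathbb Ee^{\mu(m+g_+(T))-\mu^2T/2}.$$
Combining these identities gives
$$\mathbb P\{M_+(a)\ge m\}=e^{-2\mu m}-2\mu e^{-\mu m}Z_+(m),$$
where
$$Z_+(m)=\mathbb E\Big[\frac{\sinh(\mu g_+(T))}{\mu}\,e^{-\mu^2T/2}\Big]=\sum_{j\ge0}\frac{\mu^{2j}}{(2j+1)!}\,\mathcal L[g_+^{2j+1}h_m](\mu^2/2).$$
Define $Z_-$ in the same way from $g_-$ and $\nu$. Substitute into (A.1), use $\mu+\nu=2$, and integrate by parts in the term that is linear in $Z_-$. We obtain (C.8) with
$$\Phi=\int_0^\infty\Big\{e^{-(3-a)m}Z_--e^{-(3+a)m}Z_+-e^{-2m}Z_+(Z_-'-\nu Z_-)\Big\}\,dm. \tag{C.9}$$
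The bounds below show that there are no boundary terms.

For general small $g_\pm$, take the series and (C.9) as definitions. Put $\epsilon=\max[g_\pm]$. By Lemmas C.3 and C.4, the series converge in $\mathcal A$ and are holomorphic in $(g_\pm,m)$. With Cauchy's estimate in $m$, we get for $m>0$
$$\|Z_\pm(m)\|_{\mathcal A}\le C\epsilon(m^{1/4}+m^3),\qquad \|Z_\pm'(m)\|_{\mathcal A}\le C\epsilon(m^{-3/4}+m^2).$$
Lemma C.3(1), applied on the disc $|a|<2$, gives $\|e^{-(3\pm a)m}\|_{\mathcal A}\le Ce^{-m}$. Hence (C.9) converges absolutely in $\mathcal A$, uniformly on the ball, and $\Phi$ is holomorphic.

Up to an error of norm $O(\epsilon^2(m^{1/4}+m^3))$, we have $Z_+(m)=\mathcal L[g_+H(\cdot,m)](\mu^2/2)$, and similarly for $Z_-$. Integrating in $m$ gives $\Phi=\Lambda(g_+,g_-)+O(\epsilon^2)$. Finally, (C.7) follows from $\int_0^\infty(e^{-2m}Z_+Z_-)'\,dm=0$. ∎

### C.3 The Linearized Problem

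To control convexity, we perturb in a smaller space. Let $\mathcal G$ consist of the functions $g$ on $\Sigma$ such that $g$, $g'$ and $g''$ extend continuously to $\Sigma\cup\{0\}$, vanish at zero, and satisfy
$$\|g\|_{\mathcal G}=|g(\infty)|+\sup_\Sigma\,(1+|t|)^{1/4}\big\{|g-g(\infty)|+|g'|+|g''|\big\}<\infty .$$
This Banach space embeds continuously in $\mathcal H$. Cauchy's estimates on discs of radius $t/2$ give, on the positive axis,
$$|g'(t)|\le C\|g\|_{\mathcal G}(1+t)^{-5/4},\qquad |g''(t)|\le C\|g\|_{\mathcal G}(1+t)^{-9/4}. \tag{C.10}$$
Let $\mathcal A_{\rm e}$ be the subspace of even functions in $\mathcal A$.

**Lemma C.6.** *The operator $\Lambda:\mathcal G^2\to\mathcal A$ is onto. The operator $g\mapsto\Lambda(g,-g)$ maps $\mathcal G$ onto $\mathcal A_{\rm e}$, and its kernel is infinite-dimensional.*

*Proof.* **Step 1: the principal part.** Put
$$L_0g=c_0(3+a)^{-2}\,\mathcal L\big[(1+t)^{-3/2}g\big](\mu^2/2),$$
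and define $\Lambda_0$ from $L_0$ as $\Lambda$ was defined from $L$.

Let $\kappa(t)=t^2e^{-t}/2$ and $\phi\in\mathcal V$. For $j\le2$ we have $(\phi*\kappa)^{(j)}=\phi*\kappa^{(j)}$, and this function vanishes at zero. For $j=1,2$ it is $O(|t|^{-7/4})$ at infinity, by Lemma C.1 and $\int_0^\infty\kappa^{(j)}=0$. Hence $(1+t)^{3/2}(\phi*\kappa)\in\mathcal G$. It follows that
$$L_0\mathcal G\supset(3+a)^{-2}(1+\mu^2/2)^{-3}\mathcal A_+\supset(9-a^2)^{-2}(1+\mu)^{-4}\mathcal A_+. \tag{C.11}$$
The second inclusion holds because $(1+\mu^2/2)^3(2+\mu)^{-2}(1+\mu)^{-4}$ is a constant plus an element of $\mathcal A_+$. Since $(9-a^2)^{-2}$ is invertible in $\mathcal A$, Lemma C.3(3) yields
$$\mathcal A=\Lambda_0\mathcal G^2+(9-a^2)^{-2}\mathcal R. \tag{C.12}$$

The functions $a(a^2+4)^{-j}$, $j\ge5$, are odd and linearly independent. Their poles $\pm2i$ lie outside the sector $|\arg\mu|\le\pi/3$. By Lemma C.1 and (C.11), each of them equals $L_0g$ for some $g\in\mathcal G$, and then $\Lambda_0(g,-g)=0$. Taking even parts in (C.12), we conclude that $g\mapsto\Lambda_0(g,-g)$ has range of finite codimension in $\mathcal A_{\rm e}$ and index $+\infty$.

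**Step 2: the remainder.** Let $\mathcal A_0$ be the closure of the polynomials in $\mathcal A$. It is a closed subalgebra. By Runge's theorem and Lemma C.3(1), it contains every function holomorphic near $\Omega$. We show that $L-L_0$ is compact and takes values in $\mathcal A_0$.

By (C.1), for $|a|\le5/2$ and $t\in\Sigma$,
$$\rho(t,a):=t^{-1/2}Q\big((3+a)\sqrt t\big)-c_0(3+a)^{-2}(1+t)^{-3/2}=O\big(|t|^{-1/2}(1+|t|)^{-2}\big).$$
So $\rho(t,a)=\sum_ja^j\rho_j(t)$, where $|\rho_j(t)|\le C(2/5)^j|t|^{-1/2}(1+|t|)^{-2}$. Since $\|a^j\|_{\mathcal A}\le C2^j$, the series
$$(L-L_0)g=\sum_ja^j\,\mathcal L[g\rho_j](\mu^2/2)$$
converges in operator norm. Each map $g\mapsto g\rho_j$ is compact from $\mathcal G$ to $\mathcal V$, by the Arzelà–Ascoli theorem and because $|t|^{7/4}\rho_j(t)\to0$ at infinity.

Moreover, $e^{-\eta t}g\rho_j\to g\rho_j$ in $\mathcal V$ as $\eta\downarrow0$. The corresponding transforms $\mathcal L[g\rho_j](\eta+\mu^2/2)$ are holomorphic near $\Omega$. So every term of the series lies in $\mathcal A_0$.

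**Step 3: surjectivity.** By (F2), the range of $\Lambda$ is closed. Let $\ell$ be a continuous linear functional that vanishes on it. For large $N$, take $g_+(t)=t^3e^{-Nt}$ and $g_-=0$. Since $\|w(t,\cdot)\|_{\mathcal A}\le Ct^{-1/2}e^{Ct}$, we get
$$\int_0^\infty t^3e^{-Nt}\,\ell(w(t,\cdot))\,dt=0 .$$
By uniqueness of Laplace transforms, $\ell$ annihilates the function
$$a\mapsto Q\big((3+a)y\big)\,e^{-(1-a)^2y^2/2}$$
for every $y>0$. By analyticity, it does so for every $y\in\mathbb C$.

Taking $y=0$ shows that $\ell(1)=0$. Next, $Q(z)-Q(-z)=-ze^{z^2/2}$. Taking the odd part in $y$ therefore shows that $\ell$ annihilates $(3+a)e^{4(1+a)y^2}$, and hence $(3+a)(1+a)^j$ for every $j\ge0$. These functions and the constants span all polynomials, so $\ell$ vanishes on $\mathcal A_0$.

By Step 2, $\ell$ then vanishes on the range of $\Lambda_0$. By (C.12), $\ell=0$. Thus $\Lambda$ is onto.

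Taking even parts shows that $g\mapsto\Lambda(g,-g)$ is onto $\mathcal A_{\rm e}$. Its index is $+\infty$ by Steps 1 and 2 and (F2). ∎

### C.4 Completion of the Proof

For $v\ge1$ and $t\ge0$,
$$v^{-1}\Psi_*(\pm vt)=t+g_v(t),\qquad g_v(t)=\frac4v\big\{(1+vt)^{-1/4}-1\big\}.$$
For $t\in\Sigma$ and $r\in[0,t]$, integrating $g_v'$ gives
$$|g_v(t)-g_v(r)|\le C(1+|r|)^{-1/4}\min(|t-r|,1/v).$$
Hence $[g_v]\le Cv^{-1/4}$. For large $v$, the map
$$\Phi_v(u_+,u_-)=\Phi(g_v+u_+,\,g_v+u_-)$$
is therefore holomorphic near zero in $\mathcal G^2$. As $v\to\infty$, its derivative $D\Phi_v(0)$ converges to $\Lambda$ in operator norm. By (C.7), this derivative maps pairs $(u,-u)$ into $\mathcal A_{\rm e}$.

Lemma C.6 and (F2) now give $v_*$ such that, for every $v\ge v_*$, the operator $D\Phi_v(0)$ is onto $\mathcal A$ and annihilates a nonzero pair $(u,-u)$. All our maps commute with conjugation. So both facts remain true for the real Banach spaces of functions that are real on the real axis. We fix $v\ge v_*$ and work in these real spaces.

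For $u_\pm\in\mathcal G$, define a drift by
$$\Psi(\pm t)=\Psi_*(t)+v\,u_\pm(t/v),\qquad t\ge0 .$$
It is twice continuously differentiable and has $\Psi'(0)=0$, because $u_\pm$ and their first two derivatives vanish at zero. We have $\Psi_*''(t)=\frac54(1+|t|)^{-9/4}$. Hence (C.10) shows that $\Psi\in\mathcal N_\varepsilon$ whenever $u_\pm$ are small enough. By (2) and (C.8),
$$F_{\Psi,v}(a)-F_{\Psi_*,v}(a)=4(1-a^2)\,\{\Phi_v(u_+,u_-)-\Phi_v(0,0)\}(a),\qquad -1<a<1. \tag{C.13}$$

By (F3), there are points $(u_+^s,u_-^s)=s(u,-u)+o(s)$ at which the right side of (C.13) vanishes identically. For small $s\ne0$,
$$u_+^s-u_-^s=2su+o(s)\ne0 .$$
The corresponding drifts are thus not even. There are infinitely many of them, because they converge to $\Psi_*$ and differ from it. This proves part 1.

For part 2, Lemma C.3(1) gives $P\in\mathcal A$. By (F3), for every small real $s$, the element $\Phi_v(0,0)+sP/4$ is the image of a small pair $(u_+,u_-)$. The claim follows from (C.13). ∎
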